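\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage{booktabs,enumitem}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\declaretheorem[name=Theorem,numberwithin=section]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Corollary,sibling=theorem]{corollary}
\declaretheorem[name=Definition,sibling=theorem,style=definition]{definition}
\declaretheorem[name=Assumption,sibling=theorem,style=definition]{assumption}
\declaretheorem[name=Remark,sibling=theorem,style=remark]{remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\Int}{Int}

\title{An Explicit Inverse for Soft-Radial Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft-radial projection, introduced by Schneider and Kuhn, is an output layer that keeps the predictions of a neural network strictly inside a closed convex set. Their main theorem states that the layer is a homeomorphism from $\R^n$ onto the interior of the set. Its proof analyzes the layer one ray at a time and then appeals to Brouwer's invariance of domain. We give a short elementary proof by writing down the inverse. The norm of the preimage of a point is the larger of two numbers, one determined by the norm of the point and the other by its gauge. A single identity verifies this formula, which gives injectivity, surjectivity and continuity of the inverse together. The proof covers unbounded sets and holds unchanged in every real normed space. Under the smoothness assumption of Schneider and Kuhn, the formula also shows that the inverse is locally Lipschitz. This yields their full-rank theorem without computing a Jacobian.
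\end{abstract}

\section{Introduction}
\label{sec:intro}

A learned controller must respect the limits of its actuators, and a learned portfolio must respect its budget. Such requirements can be built into a network through a final layer whose values are always feasible. This layer should not lose information: ideally, every strictly feasible decision comes from exactly one raw output, and nearby decisions come from nearby outputs. Schneider and Kuhn~\cite{sk} proved that their \emph{soft-radial projection} has this property. We give a simpler proof of their theorem.

\textbf{Setup.} Let $\cC\subseteq\R^n$ be closed and convex, possibly unbounded, with the origin in its interior. The soft-radial projection $p$ first pulls an infeasible vector $u$ back along its ray to the boundary of $\cC$, leaving a feasible vector in place. It then multiplies the result by a weight $r(\|u\|^2)$ that increases strictly to $1$. The main result of~\cite[Thm.~2.8]{sk} says that $p$ is a homeomorphism of $\R^n$ onto $\Int(\cC)$.

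\textbf{From rays to the whole space.} The original proof attaches to each direction a boundary distance, which may be infinite, and a scalar profile describing $p$ along that direction. Monotonicity of the profiles gives injectivity, and their ranges give surjectivity. Since each direction has its own profile, these facts do not yet say how the preimage moves when the direction changes. That step is supplied by invariance of domain~\cite{brouwer}.

\textbf{Inversion by formula.} We observe that only two scalar functions need to be inverted, namely $t\mapsto t\,r(t^2)$ and $t\mapsto r(t^2)$. Neither depends on the direction or on $\cC$. Call their inverses $A$ and $B$, extend $B$ by zero below $r(0)$, and let $\gamma$ be the gauge of $\cC$. Then
\[
p^{-1}(x)=\max\bigl\{A(\|x\|),\,B(\gamma(x))\bigr\}\,\frac{x}{\|x\|}
\qquad\text{for } x\in\Int(\cC)\setminus\{0\},
\]
and continuity of the inverse can be read off.

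\textbf{Related work.} To our knowledge, the proof in~\cite{sk} is the only earlier proof of the theorem. The gauge and its basic properties are classical~\cite{rockafellar}. Its use to express radial clipping appears in~\cite{sk} and, in an equivalent form, in RAYEN~\cite{rayen}. Exhibiting an inverse is the usual way to treat the \emph{gauge map} between bounded convex sets~\cite{tabas21,tabas22,martinet}. We carry this strategy over to $p$, guided by the folklore rule that the inverse of a minimum of increasing functions is the maximum of their inverses. Appendix~\ref{app:related} compares the arguments.

\textbf{Contributions.}
\begin{itemize}[leftmargin=*,nosep]
\item We find the inverse of the soft-radial projection and use it to prove the homeomorphism theorem at full strength. The only outside fact needed is that a continuous, strictly increasing function on an interval is a homeomorphism onto an interval.
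\item We deduce that $p$ is locally bi-Lipschitz under the assumptions of~\cite{sk}, which also shortens the proof that its Jacobian is invertible.
\end{itemize}
All proofs are in Appendix~\ref{app:proofs}. None of them invokes a result of~\cite{sk}.

\textbf{Notation.} The Euclidean norm is $\|\cdot\|$, the supremum norm of a function is $\|\cdot\|_\infty$, and $\Int(\cC)$ is the interior of $\cC$. At a point $u$ where $p$ is differentiable, $J_p(u)$ is its Jacobian.

\section{Inverse of the Soft-Radial Projection Layer}
\label{sec:layer}

We recall the layer, express it through the gauge, and then state its inverse.

\begin{definition}[Soft-radial projection, after~\cite{sk}]
\label{def:srp}
Take a closed convex set $\cC\subseteq\R^n$, an anchor $u_0\in\Int(\cC)$, and a continuous, strictly increasing function $r:[0,\infty)\to(0,1)$ that tends to $1$ at infinity. For $u\in\R^n$, put
\begin{align*}
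\alpha^\star(u)&\coloneqq\sup\{\alpha\in[0,1]:u_0+\alpha(u-u_0)\in\cC\},\\
p(u)&\coloneqq u_0+r\bigl(\|u-u_0\|^2\bigr)\,\alpha^\star(u)\,(u-u_0).
\end{align*}
\end{definition}

\textbf{Coordinate convention.} Moving the origin to the anchor conjugates $p$ by a translation. We therefore take $u_0=0$ throughout.

\textbf{Regularity of components.} The set $\cC$ enters the argument only through its gauge
\[
\gamma(x)\coloneqq\inf\{s>0:x\in s\cC\}.
\]
The gauge vanishes on any ray from the origin that lies in $\cC$. We never divide by it, so unbounded sets need no separate treatment. The following facts are standard, and we include their proof.

\begin{restatable}{lemma}{GaugeLemma}\label{lem:gauge}
\textnormal{(Gauge representation).} The gauge is finite, positively homogeneous and Lipschitz. Moreover, $\Int(\cC)=\{x:\gamma(x)<1\}$ and $\alpha^\star(u)=1/\max\{1,\gamma(u)\}$.
\end{restatable}

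\textbf{Structural properties of $p$.} For $t\ge0$, set
\[
a(t)\coloneqq t\,r(t^2),\qquad b(t)\coloneqq r(t^2).
\]
By Lemma~\ref{lem:gauge}, the layer is
\begin{equation}
\label{eq:p}
p(u)=\frac{b(\|u\|)}{\max\{1,\gamma(u)\}}\,u .
\end{equation}
The functions $a$ and $b$ are continuous and strictly increasing, with ranges $[0,\infty)$ and $[r(0),1)$. Hence they have continuous, strictly increasing inverses on these ranges.

\begin{definition}[Latent radius]
\label{def:radius}
Let $A\coloneqq a^{-1}$. Let $B:[0,1)\to[0,\infty)$ equal $b^{-1}$ on $[r(0),1)$ and $0$ on $[0,r(0))$. The \emph{latent radius} of $x\in\Int(\cC)$ is
\[
T(x)\coloneqq\max\bigl\{A(\|x\|),\,B(\gamma(x))\bigr\}.
\]
\end{definition}

The two pieces of $B$ join continuously, because $b^{-1}(r(0))=0$. We can now state the theorem of Schneider and Kuhn together with the formula that proves it.

\begin{restatable}{theorem}{MainTheorem}\label{thm:main}
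\textnormal{(Homeomorphism with explicit inverse).} The map $p$ of Definition~\ref{def:srp} is a homeomorphism of $\R^n$ onto $\Int(\cC)$. Its inverse is given by $p^{-1}(0)=0$ and
\[
p^{-1}(x)=T(x)\,\frac{x}{\|x\|}\qquad\text{for }x\neq0 .
\]
\end{restatable}

\noindent\textit{Proof intuition.} An input of norm $t$ produces an output of norm at most $a(t)$ and gauge at most $b(t)$. The first bound is attained if the input is feasible, and the second if it is not. We can thus recover $t$ from the output as the smallest number for which both bounds hold.

\begin{remark}[Normed spaces]
\label{rem:normed}
The proofs of Lemma~\ref{lem:gauge} and Theorem~\ref{thm:main} use neither the inner product nor finite dimension. Both results hold, with the same proofs, in any real normed space.
\end{remark}

\textbf{Differential regularity.} Schneider and Kuhn state their results under the following additional condition~\cite[Assumption~2.4]{sk}. We need it only for the next theorem, which contains their full-rank theorem~\cite[Thm.~2.9]{sk}.

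\begin{assumption}[Smooth weight]
\label{ass:smooth}
The weight $r$ is continuously differentiable, and $r'>0$ on $(0,\infty)$.
\end{assumption}

\begin{restatable}{theorem}{RankTheorem}\label{thm:rank}
\textnormal{(Lipschitz inverse and full rank).} If Assumption~\ref{ass:smooth} holds, then $p$ and $p^{-1}$ are locally Lipschitz. Consequently, $J_p(u)$ exists for almost every $u\in\R^n$ and is nonsingular whenever it exists.
\end{restatable}

\section{Constrained Universal Approximation}
\label{sec:ua}

For completeness, we record the approximation theorem of~\cite[Thm.~4.1]{sk}. We deduce it from the homeomorphism in the same way as Schneider and Kuhn. With Theorem~\ref{thm:main} as its input, it too becomes independent of invariance of domain. Call a class $\mathcal G$ of maps from a compact set $\mathcal Z\subset\R^d$ to $\R^n$ \emph{universal} if every continuous map $\mathcal Z\to\R^n$ is a uniform limit of its members. This property is unaffected by our translation of the origin.

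\begin{restatable}{corollary}{UACorollary}\label{cor:ua}
\textnormal{(Universal approximation).} Suppose that $\mathcal G$ is universal, $h:\mathcal Z\to\cC$ is continuous, and $\varepsilon>0$. Then $\|p\circ g-h\|_\infty\le\varepsilon$ for some $g\in\mathcal G$.
\end{restatable}

\section{Conclusion}
\label{sec:conclusion}

The soft-radial projection can be undone with one gauge evaluation, two scalar inversions and a maximum. Checking this proves the homeomorphism theorem. The regularity of the same ingredients explains why the Jacobian cannot lose rank.

\textbf{Limitations.} The formula is explicit up to the scalar inverses $A$ and $B$, which need not be elementary functions for a given $r$. The Lipschitz property of $p^{-1}$ is only local in general, because $T(x)\to\infty$ as $\gamma(x)\to1$.

\appendix

\section{Related Work}
\label{app:related}

\textbf{Radial homeomorphisms.} It is classical that a nonempty open convex subset of $\R^n$ is homeomorphic to an open ball. Geschke~\cite{geschke} gives a proof that includes unbounded sets, based on a boundary distance with values in $[0,\infty]$. For two compact convex neighborhoods of the origin with gauges $\gamma_1$ and $\gamma_2$, the gauge map $x\mapsto(\gamma_1(x)/\gamma_2(x))\,x$ is inverted by exchanging the gauges. Tabas and Zhang~\cite{tabas21,tabas22} use this map to enforce constraints, and Martinet~\cite[Prop.~2.1]{martinet} uses it to parametrize convex bodies. These results concern maps other than $p$. In particular, the gauge map is linear on each ray, whereas $p$ combines a nonlinear function of the norm with a clipping governed by the gauge.

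\textbf{The original proof.} Table~\ref{tab:comparison} sets the steps of~\cite{sk} beside ours. Both proofs start from the same facts about the gauge.

\begin{table}[h]
\centering
\small
\caption{Comparison of the two proofs.}
\label{tab:comparison}
\begin{tabular}{lll}
\toprule
\textbf{Step} & \textbf{Schneider and Kuhn~\cite{sk}} & \textbf{This paper}\\
\midrule
Scalar functions inverted & One for each direction & Two, independent of $\cC$\\
Injectivity & Monotonicity of each profile & Identity~\eqref{eq:key}\\
Surjectivity & Range of each profile & The same identity\\
Continuity of $p^{-1}$ & Invariance of domain & Read off the formula\\
Invertibility of $J_p$ & Eigenvalue and kernel computations & $p^{-1}$ is locally Lipschitz\\
\bottomrule
\end{tabular}
\end{table}

Invariance of domain cannot simply be dropped from the raywise proof. On the sequence space $\ell^2$, the map $u\mapsto\bigl(\sum_{k\ge1}u_k^2/k\bigr)u$ is a continuous bijection that preserves each ray and is strictly increasing along it. Yet it sends the unit vectors $e_k$ to $e_k/k\to0$, so its inverse is discontinuous. In $\R^n$, one could replace Brouwer's theorem by a further argument showing that $p:\R^n\to\Int(\cC)$ is proper, while keeping the analysis of the profiles. The explicit inverse makes both of these steps unnecessary.

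\section{Proofs}
\label{app:proofs}

Each statement is repeated before its proof.

\subsection{Proofs of Section~\ref{sec:layer}}

We start with the standard facts about the gauge.

\GaugeLemma*

\begin{proof}
Positive homogeneity follows from the definition. Since $\cC$ contains a closed ball of some radius $\delta>0$ about the origin, $\gamma(x)\le\|x\|/\delta$. Convexity gives $s\cC+s'\cC\subseteq(s+s')\cC$ for $s,s'>0$, so $\gamma$ is subadditive. Hence $|\gamma(x)-\gamma(y)|\le\|x-y\|/\delta$.

As $s\cC\subseteq\cC$ for $0<s<1$, we have $\{\gamma<1\}\subseteq\cC\subseteq\{\gamma\le1\}$. Thus $\alpha u$ lies in $\cC$ if $\alpha\gamma(u)<1$ and outside $\cC$ if $\alpha\gamma(u)>1$, which gives the formula for $\alpha^\star$. The set $\{\gamma<1\}$ is open, so it lies in $\Int(\cC)$. Conversely, if $x\in\Int(\cC)$, then $cx\in\cC$ for some $c>1$, and $\gamma(x)\le1/c<1$.
\end{proof}

The main theorem now follows by solving the equation $p(u)=x$.

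\MainTheorem*

\begin{proof}
By~\eqref{eq:p}, the map $p$ is continuous, and it takes values in $\Int(\cC)$ because $\gamma(p(u))\le b(\|u\|)<1$. Also, $p(u)$ is a positive multiple of $u$. So the only preimage of $0$ is $0$, and any preimage of a point $x\in\Int(\cC)\setminus\{0\}$ has the form $tx/\|x\|$ with $t>0$. Substituting this into~\eqref{eq:p} gives
\begin{equation}
\label{eq:key}
p\Bigl(\frac{tx}{\|x\|}\Bigr)
=\frac{t\,b(t)\,x}{\max\{\|x\|,\;t\gamma(x)\}}
=\frac{x}{\max\bigl\{\|x\|/a(t),\;\gamma(x)/b(t)\bigr\}} .
\end{equation}
Therefore, for $t>0$,
\begin{align*}
p\bigl(tx/\|x\|\bigr)=x
&\iff \|x\|\le a(t)\ \text{ and }\ \gamma(x)\le b(t),\ \text{ with at least one equality}\\
&\iff A(\|x\|)\le t\ \text{ and }\ B(\gamma(x))\le t,\ \text{ with at least one equality}\\
&\iff t=T(x).
\end{align*}
The middle step applies the strictly increasing inverses of $a$ and $b$. It is also valid when $\gamma(x)<r(0)$, since then both $\gamma(x)<b(t)$ and $B(\gamma(x))=0<t$ are strict. As $T(x)\ge A(\|x\|)>0$, the point $x$ has exactly one preimage, namely $T(x)\,x/\|x\|$.

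Finally, $T$ is a maximum of two continuous functions. Hence $p^{-1}$ is continuous away from $0$, and it is continuous at $0$ because $\|p^{-1}(x)\|=T(x)\to T(0)=0$ as $x\to0$.
\end{proof}

For the differential statement, we use the standard observation that a Lipschitz inverse bounds the derivative from below.

\RankTheorem*

\begin{proof}
\emph{The map $p$.} In~\eqref{eq:p}, the numerator $r(\|u\|^2)\,u$ is $C^1$, and the denominator is Lipschitz and at least $1$. So $p$ is locally Lipschitz. By Rademacher's theorem, every locally Lipschitz map $\R^n\to\R^n$ is differentiable almost everywhere~\cite[Thm.~3.1.6]{federer}.

\emph{The inverse.} The functions $a$ and $b$ are $C^1$, with $a'(t)=b(t)+tb'(t)\ge r(0)$ for $t\ge0$ and $b'(t)=2t\,r'(t^2)>0$ for $t>0$. Thus $A$ is Lipschitz, and $B$ is $C^1$ on $(r(0),1)$. Fix $x\in\Int(\cC)$. If $\gamma(x)>r(0)$, then $x\ne0$, and both $T(y)$ and $y/\|y\|$ are Lipschitz for $y$ near $x$. Hence so is $p^{-1}(y)$.

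If $\gamma(x)\le r(0)$, then $B(\gamma(y))\le A(\|y\|)$ for all $y$ near $x$. Indeed, for $x\neq0$ the inequality is strict at $y=x$, and for $x=0$ its left side vanishes near $x$. So $T(y)=A(\|y\|)$ near $x$. The identity $\|y\|=A(\|y\|)\,b(A(\|y\|))$ then gives
\[
p^{-1}(y)=\frac{y}{b(A(\|y\|))},
\]
which is Lipschitz near $x$ because $b\ge r(0)>0$.

\emph{Full rank.} Let $p$ be differentiable at $u$, and let $L$ be a Lipschitz constant for $p^{-1}$ near $p(u)$. For any $w\in\R^n$ and all small $s>0$, we have $s\|w\|\le L\|p(u+sw)-p(u)\|$. Dividing by $s$ and letting $s\downarrow0$ gives $\|w\|\le L\|J_p(u)w\|$. The square matrix $J_p(u)$ is therefore nonsingular.
\end{proof}

\subsection{Proofs of Section~\ref{sec:ua}}

Following~\cite{sk}, we shrink the target into the interior and pull it back through $p$.

\UACorollary*

\begin{proof}
Since $h$ is bounded, we can choose $\tau\in(0,1)$ with $\|h-\tau h\|_\infty\le\varepsilon/2$. We have $\gamma(\tau h(z))\le\tau<1$ for all $z\in\mathcal Z$. By Theorem~\ref{thm:main}, the map $\phi\coloneqq p^{-1}\circ(\tau h)$ is thus well defined and continuous, and hence bounded. The map $p$ is uniformly continuous on the closed ball of radius $\|\phi\|_\infty+1$ about the origin. So there is $\eta\in(0,1]$ such that $\|g-\phi\|_\infty\le\eta$ implies $\|p\circ g-\tau h\|_\infty\le\varepsilon/2$. Universality provides such a $g\in\mathcal G$, and the triangle inequality gives $\|p\circ g-h\|_\infty\le\varepsilon$.
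\end{proof}

\end{document}
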